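# How many outputs are needed to estimate the constant coefficients of a differential equation with time-varying coefficients?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonlinear ordinary differential equation (ODE) with unknown constant coefficients and $L$ unknown, sufficiently smooth time-varying coefficients, observed with noise through $J$ functions of its state. For nondegenerate models that are identifiable from the full state, we determine how large $J$ must be. The answer does not depend on the number of states or of constants. If $J<L$, almost every choice of outputs leaves the constants unidentifiable. If $J\ge L+1$, almost every choice permits efficient root-$n$ estimation at a given parameter value. If $J\ge 2L+1$, almost every choice does so at all parameter values, and this threshold is sharp. When $J=L$, the constants can be identified through isolated times at which the outputs lose their direct sensitivity to the time-varying coefficients. For Sobolev smoothness $m$, the local minimax rate is then $n^{-\min\{1/2,\,(m+1/2-\mu)/(2m+4)\}}$, with a logarithmic factor at the transition, where $\mu$ is a Frobenius exponent of the dynamics. In particular, a single output can give root-$n$ estimates of arbitrarily many constants. One penalized sieve least squares estimator, computed with a numerical solver, attains all these rates and has a consistent weighted bootstrap.

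## 1. Introduction

Mechanistic models in virology, epidemiology and engineering often contain many constant rates and a few that drift in an unknown way. An example is the infection rate of HIV under therapy [Liang, Miao and Wu (2010)]. Usually only a few functions of the state can be measured. We write such a model as

$$
X'(t)=F\{X(t),\beta,\eta(t)\},\qquad y(t)=g\{X(t)\},\qquad t\in I=[0,1].\tag{1.1}
$$

Here $X(t)\in\mathbb R^K$ is the state, $\beta\in\mathbb R^d$ contains the constants, and $\eta(t)\in\mathbb R^L$ contains the time-varying coefficients. The map $F$ and the *sensor* $g:\mathbb R^K\to\mathbb R^J$ are known and smooth ($C^\infty$). Explicit dependence on time is covered by appending $t$ to the state.

Without $\eta$, root-$n$ estimation of $\beta$ is well understood [Qi and Zhao (2010), Dattner and Klaassen (2015)]. For $L=1$, Xue, Miao and Wu (2010) studied a spline sieve least squares estimator based on a numerical solver, and Cao, Huang and Wu (2012) studied a penalized version. The normality theorem of Xue, Miao and Wu assumes identifiability and a nonsingular covariance matrix. Their Remark 4 observes that this matrix is singular with one output and only possibly nonsingular with more. Their discussion leaves open the cases of several time-varying coefficients and unknown initial states. Moreover, their information calculation treats $X(t)$ as a function of the current value $\eta(t)$, whereas it depends on the whole past of $\eta$.

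This leaves a basic question: how much must be measured before $\beta$ can be estimated well? Under the conditions stated below, the answer is as follows.

| Outputs | Conclusion |
|---|---|
| $J<L$ | For almost every sensor, $\beta$ is unidentifiable. |
| $J=L$ | Root-$n$ rates, slower polynomial rates and unidentifiability each occur on open sets of sensors. Frobenius exponents give the exact rate. |
| $J\ge L+1$ | At each parameter value, almost every sensor permits efficient root-$n$ estimation. |
| $J\ge 2L+1$ | Almost every sensor permits it at every parameter value. This fails for $J\le 2L$. |

The last two rows belong to the tradition of Takens (1981), Aeyels (1981) and Sontag (2002). A probabilistic embedding theorem is due to Barański, Gutman and Śpiewak (2020), and Wieck-Sosa and Shalizi (2026) identify dynamic models by random features. In these works the unknown is finite dimensional. Gauthier and Kupka (2001) treat generic observability with known inputs.

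The closest result is that of Busvelle and Gauthier (2003). For one unknown function and noiseless data, they show that identifiability along all trajectories is generic among systems with three or more outputs, but not with fewer. Here $F$ is fixed, $L$ is arbitrary, and we also obtain the stability and positive information that inference requires.

The second row rests on a different mechanism. Times at which an input loses its direct effect on the output are known obstacles to output tracking [Hirschorn and Davis (1987)]. We show that they carry statistical information. Identifiability tests that examine output derivatives at a generic time, such as those in Miao et al. (2011) and Martinelli (2022), cannot detect this information.

Section 2 treats identifiability. Section 3 defines the estimator and proves its optimality, and Section 4 analyzes the case $J=L$. Examples are in Section 5 and limitations in Section 6. All proofs are in the Appendix.

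## 2. Identifiability of ODE models

We norm the Sobolev space $H^k(I)$ by
$$\|f\|_k^2=\sum_{i<k}|f^{(i)}(0)|^2+\int_I|f^{(k)}|^2 .$$
Let $\mathcal H^k$ be the space of parameters $\theta=(X(0),\beta,\eta)$, with $\|\theta\|_k^2=|X(0)|^2+|\beta|^2+\|\eta\|_k^2$. A parameter is *admissible* if its trajectory exists on $I$ and stays in the open domain of $F$. The output map $G(\theta)=y(\cdot)$ is smooth from the admissible part of $\mathcal H^1$ into $H^1$.

Fix an admissible $\theta_0$, and evaluate the Jacobians $F_X,F_\beta,F_\eta,g_X$ along its trajectory. The derivative $A=G'(\theta_0)$ in the direction $u=(x(0),b,w)$ is given by

$$
x'=F_Xx+F_\beta b+F_\eta w,\qquad Au=g_Xx.\tag{2.1}
$$

If $X(0)$ is known, it is held fixed and $x(0)=0$. Unless stated otherwise, our results cover both known and unknown $X(0)$.

Define the *gain matrix* $\Gamma$ and the *information matrix* $\mathcal I$ by
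$$
\Gamma(t)=g_XF_\eta,\qquad b^T\mathcal I\,b=\inf_{x(0),\,w}\|Au\|_0^2 .
$$

**Definition 1.** The parameter $\theta_0$ is *nondegenerate* if $X'\neq0$ and $\operatorname{rank}F_\eta=L$ throughout $I$, and no $b\ne0$ satisfies $F_\beta b\in\operatorname{range}F_\eta$ for all $t\in I$.

This condition does not involve the sensor. It says that the state moves, which is automatic when $t$ is a state variable, and that the full state determines $\beta$ and $\eta$ to first order.

**Definition 2.** The model is *$(M,N)$-stable* at $\theta_0$, for integers $M,N\ge2$, if there is a $c>0$ such that $\|Au\|_0\ge c\|u\|_0^N$ whenever $\|u\|_M\le1$.

Let $\mathcal P_D$ be the space of polynomial sensors of degree at most $D$, with Lebesgue measure. Put $\kappa=2(K+d)$. We call a sensor *adequate at $\theta_0$* if:

- (a) every admissible $\theta\in\mathcal H^\kappa$ with $G(\theta)=G(\theta_0)$ has the same state trajectory as $\theta_0$;
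- (b) the model is $(M,N)$-stable at $\theta_0$, with $M=2\kappa+2$ and $N=4J(\kappa+1)^2+4$;
- (c) $\mathcal I$ is positive definite.

**Theorem 2.1.** *Let $D\ge2\kappa+1$.*

*(i) If $J\ge L+1$, then for each nondegenerate $\theta_0\in\mathcal H^{2\kappa+2}$, almost every $g\in\mathcal P_D$ is adequate at $\theta_0$.*

*(ii) If $J\ge 2L+1$, then almost every $g\in\mathcal P_D$ is adequate at every nondegenerate $\theta_0\in\mathcal H^{2\kappa+2}$.*

The next result, together with the last assertion of Theorem 4.2, shows that neither threshold can be lowered.

**Proposition 1.** *(i) Let $\eta_0$ be smooth. If $\Gamma$ has rank $J$ throughout $I$, then every $\beta$ near $\beta_0$ belongs to a smooth parameter near $\theta_0$ with the same initial state and output. If $J<L$ and $\theta_0$ is nondegenerate, this occurs for almost every $g\in\mathcal P_D$, $D\ge1$.*

*(ii) Let $J\le2L$ and let $X(0)$ be unknown. Suppose that two smooth nondegenerate parameters have different constants and disjoint injective state curves, along which $X'\notin\operatorname{range}F_\eta$. Then, for large $D$, every sensor in some nonempty open subset of $\mathcal P_D$ gives identical outputs at two nondegenerate parameters with different constants.*

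For instance, the hypothesis of (ii) holds for $X_1'=1$, $X_2'=\beta$, $X_{2+i}'=\eta_i$.

For a prescribed sensor, stability and positive information follow from the usual rank test.

**Proposition 2.** *Let $F$, $g$ and $\eta_0$ be real analytic, with $\operatorname{rank}F_\eta=L$ on $I$. Suppose there are an integer $l$ and an open interval of times $t$ at which $(Au)(t)=\dots=(Au)^{(l)}(t)=0$ implies $x(t)=0$ and $b=0$, for all smooth solutions of (2.1). Then the model is $(M,N)$-stable for some $M,N$, and $\mathcal I$ is positive definite.*

## 3. Sieve estimation of the constant coefficients

### 3.1. Measurement model and estimator

We observe
$$Y_i=G(\theta)(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n.$$
Let $\tilde G$ be the output computed by a numerical solver, and let $\Theta$ be a set of admissible parameters. The sieve $\Theta_n$ consists of the $\theta\in\Theta$ whose time-varying coefficients are splines of degree $2m-1$ with simple knots at the multiples of $1/q_n$.

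The estimator $\hat\theta_n$ is any measurable point of $\Theta_n$ at which

$$
\Xi(\theta)=\sum_{i=1}^nW_i\,|Y_i-\tilde G(\theta)(t_i)|^2+\|\theta\|_m^2\tag{3.1}
$$

is within $1/n$ of its infimum, with $W_i\equiv1$. The bootstrap estimator $\hat\theta_n^W$ instead uses i.i.d. nonnegative weights with mean one and variance one, independent of the data.

### 3.2. Asymptotic properties

We use the following assumptions.

- **A1.** The errors are i.i.d. with mean zero and covariance $\sigma^2I_J$, where $\sigma>0$.
- **A2.** The model is $(M,N)$-stable at $\theta_0$. Put $k=MN$.
- **A3.** We have $m\ge12(k+1)$ and $\theta_0\in\mathcal H^m$. The set $\Theta$ is bounded in $\mathcal H^{4k}$, is closed in $\mathcal H^1$, and contains an $\mathcal H^{4k}$-neighborhood of $\theta_0$.
- **A4.** No other point of $\Theta$ has output $G(\theta_0)$.
- **A5.** We have $q_n\ge n^{1/m}$ and $\sup_\Theta\|\tilde G-G\|_1=O(n^{-2/3})$.

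Under A2, assumption A4 is automatic when $\Theta$ is a small ball (Lemma 2). A Runge–Kutta method of order $p$ and step $h$, with cubic Hermite interpolation, has $H^1$ error $O(h^{p\wedge3})$. The solver bound in A5 therefore follows from the step size condition of Xue, Miao and Wu (2010).

Since rates will depend on $\theta_0$, we use the shrinking neighborhoods
$$\mathcal B_n=\{\theta:\ \|\theta-\theta_0\|_m\le1,\ \|\theta-\theta_0\|_1\le n^{-1/4}\}.$$
For $\ell\in\mathbb R^d\setminus\{0\}$, define

$$
\omega_n=\sup\{\ell^Tb:\ n\|Au\|_0^2+\|u\|_m^2\le1\}.\tag{3.2}
$$

**Theorem 3.1.** *Assume A1–A5.*

*(i) We have $\ell^T(\hat\beta_n-\beta)=O_P(\omega_n)$ uniformly over $\theta\in\mathcal B_n$. For Gaussian errors, $\omega_n$ is the local minimax rate:*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\theta\in\mathcal B_n}P_\theta\big(|T_n-\ell^T\beta|\ge\omega_n/2\big)>0 .$$

*(ii) Suppose that $\omega_{Cn}\le\omega_n/2$ for some integer $C$ and all large $n$. Then there are $\sigma_n\asymp\omega_n$ such that $\ell^T(\hat\beta_n-\beta_0)/\sigma_n\to N(0,1)$ in law under $\theta_0$. The conditional law of $\ell^T(\hat\beta_n^W-\hat\beta_n)/\sigma_n$ has the same limit in probability.*

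*(iii) If $V_\ell=\sup_{u\ne0}(\ell^Tb)^2/\|Au\|_0^2$ is finite, then (ii) applies and $n\sigma_n^2\to\sigma^2V_\ell$. For Gaussian errors, $\ell^T\hat\beta_n$ is then regular and semiparametrically efficient.*

If $\mathcal I$ is positive definite, then $V_\ell=\ell^T\mathcal I^{-1}\ell$. Theorems 2.1 and 3.1 and the Cramér–Wold device therefore give the following result.

**Theorem 3.2.** *Let $\theta_0$ be nondegenerate, and suppose that no other point of $\Theta$ has its state trajectory. Assume A1, A3 and A5, with $M,N$ as in (b), and let $D\ge2\kappa+1$. If $J\ge L+1$, then for almost every $g\in\mathcal P_D$,*
$$\sqrt n(\hat\beta_n-\beta_0)\to N(0,\sigma^2\mathcal I^{-1}).$$
*The weighted bootstrap is consistent, and the estimator is efficient for Gaussian errors. If $J\ge2L+1$, the exceptional null set of sensors does not depend on $\theta_0$.*

**Remark 1.** In linear problems, the role of moduli such as (3.2) is classical [Donoho (1994)]. Chen and Pouzo (2015) develop sieve inference that applies to both regular and irregular functionals. Combining stability estimates with interpolation is a standard method in nonlinear inverse problems [Nickl (2023)]. The proof of Theorem 3.1 draws on all three ideas.

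## 4. ODE models with as many outputs as time-varying coefficients

### 4.1. Singular times and their exponents

Let $J=L$ and let $\eta_0$ be smooth. We call a zero of $\det\Gamma$ a *singular time*. By Proposition 1(i), $\beta$ is unidentifiable from any closed time interval that contains no singular time.

Let $s_j$ be a simple zero of $\det\Gamma$, and let $\bar v_j$ and $v_j$ be left and right null vectors of $\Gamma(s_j)$. Put $B=F_XF_\eta-(F_\eta)'$. The *exponent* of $s_j$ is

$$
\mu_j=-1-\frac{\bar v_j^{\,T}g_XB\,v_j}{\bar v_j^{\,T}\Gamma'\,v_j}\bigg|_{t=s_j}.\tag{4.1}
$$

- **B1.** The zeros $s_1<\dots<s_S$ of $\det\Gamma$ are simple and interior to $I$, and no $\mu_j$ is an integer.

Consider solutions $z=(x,b)$ of (2.1) on $I\setminus\{s_1,\dots,s_S\}$ that have zero output. Lemma 3 shows that, on either side of $s_j$, such a solution has the form

$$
z(t)=z_{\rm reg}(t)+\alpha_j^\pm\,|t-s_j|^{\mu_j}e_j(t).\tag{4.2}
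$$

Here $z_{\rm reg}$ extends smoothly through $s_j$, and $e_j$ is a fixed smooth nonvanishing vector function.

Let $\mathcal N$ be the finite-dimensional space of these solutions for which $z_{\rm reg}$ is the same on both sides of every $s_j$. If $X(0)$ is known, we also require $x(0)=0$. Each $z\in\mathcal N$ has a single value of $b$, and every $b$ occurs. An element of $\mathcal N$ is thus a change in $\beta$ hidden by a possibly singular change in $\eta$.

- **B2.** If $z\in\mathcal N$ has all $\alpha_j^\pm=0$, then $z=0$.

Assumption B2 says that $A$ is injective on smooth directions. The *critical exponent* of $\ell^T\beta$ is

$$
\mu_*=\max_{z\in\mathcal N:\ \ell^Tb\neq0}\ \min\{\mu_j:\ (\alpha_j^-,\alpha_j^+)\ne0\}.\tag{4.3}
$$

It measures the regularity of the smoothest way to hide a change in $\ell^T\beta$.

### 4.2. Asymptotic properties

Define
$$
a_n(\mu)=\begin{cases}n^{-1/2},&\mu<-3/2,\\ (\log n/n)^{1/2},&\mu=-3/2,\\ n^{-(m+1/2-\mu)/(2m+4)},&\mu>-3/2.\end{cases}
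$$

**Theorem 4.1.** *Assume B1 and B2, and let $l>\max(0,\mu_1,\dots,\mu_S)$ be an integer. Then A2 holds with $M=2l+4$ and $N=2$. For $m$ as in A3,*
$$\omega_n\asymp a_n(\mu_*).$$
*Consequently, under A1 and A3–A5, the estimator $\ell^T\hat\beta_n$ converges at rate $a_n(\mu_*)$, is asymptotically normal, and has a consistent weighted bootstrap. For Gaussian errors this is the local minimax rate. Root-$n$ estimation on $\mathcal B_n$ is then possible if and only if $\mu_*<-3/2$, in which case the estimator is efficient.*

The estimator uses neither the singular times nor their exponents. The next theorem shows that these rates occur in a wide class of models.

**Theorem 4.2.** *Let $J=L$ and let $X(0)$ be known. Suppose that $\theta_0$ is smooth and nondegenerate, with an injective state curve. Suppose also that $\operatorname{range}B\not\subset\operatorname{range}F_\eta$ at a dense set of times. Let $2\mu\notin\mathbb Z$ and $\epsilon>0$.*

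*For large $D$, there is a nonempty open subset of $\mathcal P_D$ on which B1 and B2 hold and $|\mu_j-\mu|<\epsilon$ for all $j$. There is also a nonempty open subset on which $\beta$ is unidentifiable.*

**Remark 2.** Take $L=1$, $\mu<-3/2$ and $\epsilon$ small. Then an open set of scalar sensors gives efficient root-$n$ estimates of all $d$ constants, although these are unidentifiable from every interval free of singular times. Rates that depend on the unknown parameter also arise in irregularly identified econometric models, where they are governed by tail behavior [Khan and Tamer (2010)].

## 5. Examples

### 5.1. A damped rotation with one observed coordinate

Consider a forced rotation with unknown damping $\beta$ and unknown angular velocity $\eta$:
$$
X_1'=-\beta X_1-\eta X_2,\qquad X_2'=\eta X_1-\beta X_2+1,\qquad y=X_1 .
$$
Let $X(0)$ be known. Here $\Gamma=-X_2$ and $B=(1,0)^T$. Suppose that $X_2$ has a single zero $s_1$, interior to $I$, with $X_2'(s_1)=-v<0$ and $1/v\notin\mathbb Z$. Then $\mu_1=-1-1/v$.

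For $z\in\mathcal N$ we have $x_1=0$. The variation $f=X_2x_2$ of $|X|^2/2$ therefore satisfies
$$f'=(1/X_2-2\beta)f-b|X|^2,\qquad f(0)=0.$$
Before $s_1$ this gives $f(t)=-b\,\phi(t)\int_0^t|X|^2/\phi$, where $\phi(t)\asymp(s_1-t)^{-1/v}$. Hence $f$ is unbounded unless $b=0$, so B2 holds and $\mu_*=\mu_1$.

The local minimax rate for $\beta$ is therefore
$$
n^{-1/2}\ \ (v<2),\qquad(\log n/n)^{1/2}\ \ (v=2),\qquad n^{-(m+3/2+1/v)/(2m+4)}\ \ (v>2).
$$
It is set by the speed at which the hidden coordinate crosses zero.

### 5.2. Application to the HIV dynamic model

Xue, Miao and Wu (2010) analyze
$$
T_U'=\lambda-\rho T_U-\eta T_UV,\qquad T_I'=\eta T_UV-\delta T_I,\qquad V'=N\delta T_I-cV,
$$
with outputs $T=T_U+T_I$ and $V$. We take all states and constants to be positive. With $\gamma=(\delta-\rho)/(N\delta)$, the outputs satisfy
$$T'+\rho T=\lambda-\gamma(V'+cV).\tag{5.1}$$

First let $\rho\ne\delta$ be known, as in their numerical work. Suppose that $\eta_0$ is analytic and that $1,V,V'$ are linearly independent. Linearize (5.1) and differentiate twice. Wherever the Wronskian of $1,V,V'$ is nonzero, the output variations determine those of $\lambda,\gamma,c$, and then those of $N,T_I,T_U$. By Proposition 2 and Theorem 3.1, the estimator of $(\lambda,N,c)$ is root-$n$ normal with covariance $\sigma^2\mathcal I^{-1}$.

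When all five constants and the initial state are unknown, these two outputs do not identify the model [Martinelli (2022)]. However, a parameter is nondegenerate if $X'\ne0$ and both $\{1,T_U,T_I\}$ and $\{T_I,V\}$ are linearly independent. The failure is thus specific to this sensor, since by Theorem 3.2 almost every pair of outputs suffices.

The third component of $B$ is $N\delta T_UV\neq0$, while that of $F_\eta$ is zero. For a known initial state and an injective state curve, Theorem 4.2 therefore gives an open set of single outputs that suffice locally for all five constants.

## 6. Discussion

The number of outputs needed for inference on the constants is determined by the number of time-varying coefficients. At the borderline $J=L$, the information comes from isolated times, and the rate depends on the dynamics at those times.

The results have limitations. The required smoothness $m$ is explicit but large, and we have not optimized it. Theorems 2.1 and 3.2 concern almost every sensor, so a particular sensor must still be checked, for example by Proposition 2. Theorem 4.1 gives only local identifiability. It does not cover multiple zeros of $\det\Gamma$, integer exponents, or positive exponents comparable to $m$.

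## Appendix: Proofs

Below, $c$ and $C$ denote positive constants, and a superscript $+$ on a matrix denotes its Moore–Penrose inverse. We repeatedly use the interpolation inequality $\|u\|_i\le C\|u\|_0^{1-i/l}\|u\|_l^{i/l}$ for $i\le l$.

**Proof of Theorem 2.1.** Write $\xi=(X,\beta,\eta,\dots,\eta^{(\kappa-1)})\in\mathbb R^p$, where $p=K+d+L\kappa$. Differentiating (1.1) expresses $(y,\dots,y^{(\kappa)})$ as a vector $\Lambda_g(\xi)\in\mathbb R^{J(\kappa+1)}$, smooth in $\xi$ and linear in $g$.

In case (i), let $\xi$ range over the $C^1$ curve traced by $\theta_0$, parametrized by $t$, and put $p_0=1$. In case (ii), let it range over the open set where $F\ne0$, and put $p_0=p$. In both cases
$$J(\kappa+1)>p_0+p.\tag{A.1}$$
The components of $g$ can be chosen separately, so the surjectivity claims below need only be checked for scalar sensors.

*Step 1: distinct states.* Let $\tilde\xi$ be any second point with $\tilde X\ne X$. Choose a vector $a$ with $a^TX'\ne0$ and $a^T(X-\tilde X)\ne0$. Consider the polynomials
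$$\{a^T(\cdot-X)\}^i\{a^T(\cdot-\tilde X)\}^{\kappa+1},\qquad0\le i\le\kappa.$$
Each has $\Lambda(\tilde\xi)=0$, and the $i$th vanishes to order exactly $i$ along a trajectory through $\xi$. Hence $g\mapsto\Lambda_g(\xi)-\Lambda_g(\tilde\xi)$ is onto.

The triples $(\xi,\tilde\xi,g)$ with $X\ne\tilde X$ and $\Lambda_g(\xi)=\Lambda_g(\tilde\xi)$ therefore form a $C^1$ manifold. By (A.1) its dimension is less than $\dim\mathcal P_D$, so its projection on $\mathcal P_D$ is null. This proves (a).

*Step 2: infinitesimal changes.* Restrict $\xi$ to a compact set and $g$ to a ball. Let $\dot\xi$ be a unit vector whose state component satisfies $|x|\ge\delta$. Choose a unit vector $a$ with $|a^TX'|\ge|X'|/2$ and $|a^Tx|\ge|x|/2$.

On the polynomials $\{a^T(\cdot-X)\}^{i+1}$, $0\le i\le\kappa$, the map $g\mapsto D\Lambda_g(\xi)\dot\xi$ is triangular. Its entries are bounded, and its diagonal entries have modulus at least $c\delta$. It thus has a right inverse of norm at most $C\delta^{-\kappa-1}$. Consequently, the sensors with $|D\Lambda_g(\xi)\dot\xi|\le C\rho$ have measure at most $C(\rho\delta^{-\kappa-1})^{J(\kappa+1)}$.

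The pairs $(\xi,\dot\xi)$ under consideration have a $\rho$-net of at most $C\rho^{-p_0-p}$ points, and $D\Lambda_g(\xi)\dot\xi$ is Lipschitz in them. By (A.1), the sensors with $|D\Lambda_g(\xi)\dot\xi|\le\rho$ for some such pair have measure at most $C\rho\,\delta^{-J(\kappa+1)^2}$.

Take $\delta=2^{-i}$ and $\rho=\delta^{N_0}$, where $N_0=J(\kappa+1)^2+1$. Apply the Borel–Cantelli lemma, and exhaust by countably many compact sets and balls. For almost every $g$ we obtain
$$|D\Lambda_g(\xi)\dot\xi|\ge c\,|x|^{N_0}\qquad\text{for all }|\dot\xi|\le1,\tag{A.2}$$
with $c>0$ locally uniform in $\xi$.

*Step 3: stability.* Multiply (2.1) by the projection $\mathrm{Id}-F_\eta F_\eta^+$. Nondegeneracy gives $|b|\le C\|x\|_1$, and solving (2.1) for $w$ then gives $\|u\|_0\le C\|x\|_1$.

If $\|u\|_{2\kappa+2}\le1$, interpolation and (A.2) yield
$$\|u\|_0\le C\|x\|_0^{1/2},\qquad \|x\|_0^{N_0}\le C\|Au\|_{\kappa+1}\le C\|Au\|_0^{1/2}.$$
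This proves (b).

*Step 4: information.* Along the trajectory of $\theta_0$, the rank of $D\Lambda_g$ is locally constant on an open dense set $U\subset(0,1)$. By (A.2), its kernel lies in $\{x=0\}$. Applying its Moore–Penrose inverse gives
$$x=\sum_{i\le\kappa}Q_i(t)(Au)^{(i)}\quad\text{on }U,$$
with $C^\kappa$ coefficients.

Let $\pi$ be a $C^{\kappa+1}$ row function, compactly supported in $U$, with $\pi F_\eta=0$. By (2.1),
$$\Big(\int\pi F_\beta\Big)b=-\int(\pi'+\pi F_X)x .$$
Integration by parts bounds the right side by $C_\pi\|Au\|_0$. The rows $\int\pi F_\beta$ span $\mathbb R^d$, by nondegeneracy and the density of $U$. Thus $|b|\le C\|Au\|_0$, which is (c). ∎

**Lemma 1.** *Let $X$ be a smooth injective curve with $X'\neq0$, and let $E(t)$ be a smooth $J\times K$ matrix function. Some smooth sensor satisfies $g_X=E$ and $g\{X(t)\}=\int_0^tEX'$ along the curve.*

*Proof.* Extend $X$ and $E$ slightly beyond $I$. On a tubular neighborhood put $g\{X(t)+v\}=\int_0^tEX'+E(t)v$ for $v\perp X'(t)$, and multiply by a cutoff. ∎

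**Proof of Proposition 1.** (i) Write $\eta=\eta_0(t)+\Gamma(t)^T\lambda$. Since $\Gamma\Gamma^T$ is invertible, the implicit function theorem solves
$$Dg(X)F(X,\beta,\eta)=\tfrac{d}{dt}G(\theta_0)(t)$$
for a smooth $\lambda(t,X,\beta)$ near the trajectory. For $\beta$ near $\beta_0$, insert this feedback in (1.1) and integrate from the same initial state. The output is unchanged.

If $\operatorname{rank}F_\eta=L$, the map $g\mapsto\Gamma(t)$ is onto for each $t$. When $J<L$, the $J\times L$ matrices of rank less than $J$ form finitely many manifolds of codimension at least two. The dimension count of Step 1 shows that, for almost every $g$, the curve $\Gamma$ avoids them.

(ii) Choose $J\times L$ matrices $\Gamma_0,\Gamma_1$ such that $[\Gamma_0,-\Gamma_1]$ has rank $J$. Along the $i$th curve, choose a smooth $E_i$ with $E_iX'=0$ and $E_iF_\eta=\Gamma_i$. Lemma 1 gives a smooth $g_0$ that vanishes on both curves and has these derivatives.

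The doubled system with output $g_0(X)-g_0(\tilde X)$ has zero output and a gain matrix of rank $J$. If $g$ is $C^2$-close to $g_0$, we can move the initial states slightly so that $g(X)=g(\tilde X)$ at $t=0$. A feedback as in (i) then maintains this equality. Nondegeneracy persists under small perturbations. Finally, $g_0$ can be approximated in $C^2$ by polynomials. ∎

**Proof of Proposition 2.** Cramer's rule over the meromorphic functions gives
$$\Delta z=\sum_{i\le l}Q_i(Au)^{(i)},\qquad z=(x,b),$$
where $\Delta\not\equiv0$ and the $Q_i$ are analytic on $I$. Dividing by $\Delta$ and integrating against a test function supported where $\Delta\neq0$ gives $|b|\le C\|Au\|_0$.

The set $\{|\Delta|<\rho\}$ has measure at most $C\rho^a$ for some $a>0$. If $\|u\|_{2l+2}\le1$, it follows that
$$\|z\|_0^2\le C\rho^a+C\rho^{-2}\|Au\|_0 .$$
Optimize in $\rho$, and use $\|u\|_0\le C\|z\|_1\le C\|z\|_0^{1/2}$. ∎

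**Lemma 2.** *Under A2, for $k+i\le l$,*
$$\|u\|_i\le C\|Au\|_0^{1-(k+i)/l}\,\|u\|_l^{(k+i)/l},\tag{A.3}$$
*and A4 holds if $\Theta$ is a small $\mathcal H^{4k}$-ball about $\theta_0$. Under A2–A4, for large $n$, $\theta\in\mathcal B_n$ and $\theta+u\in\Theta$,*
$$
\begin{aligned}c\|Au\|_0&\le\|G(\theta+u)-G(\theta)\|_0+Cn^{-1/4}\|u\|_1,\\ \|G(\theta+u)-G(\theta)\|_1&\le C\|u\|_1 .\end{aligned}\tag{A.4}
$$

*Proof.* By homogeneity, $\|u\|_0^N\le C\|Au\|_0\|u\|_M^{N-1}$. Normalize $\|u\|_l=1$ and interpolate $\|u\|_M$ to get $\|u\|_0^{1+k/l}\le C\|Au\|_0$. A second interpolation gives (A.3).

For $\theta$ near $\theta_0$ and small $\|u\|_1$, Taylor's theorem gives
$$\|G(\theta+u)-G(\theta)-Au\|_1\le C(\|\theta-\theta_0\|_1+\|u\|_1)\|u\|_1.\tag{A.5}$$
On bounded subsets of $\mathcal H^{4k}$, (A.3) gives $\|u\|_1^2\le C\|Au\|_0^{5/4}$. When $\|u\|_1$ is small, this term can be absorbed into $\|Au\|_0$. That proves the assertion about small balls, and also (A.4) for small $\|u\|_1$.

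For the remaining $u$, A4 and the compactness of $\Theta$ in $\mathcal H^1$ bound $\|G(\theta+u)-G(\theta)\|_0$ away from zero. All other quantities in (A.4) are bounded. ∎

**Proof of Theorem 3.1.** Put $\tau=n^{-1/2}$ and $\gamma=1/12$. Let $[u]^2=n\|Au\|_0^2+\|u\|_m^2$, with inner product $[\cdot,\cdot]$. By (A.3),
$$\|u\|_1\le C\tau^{1-\gamma}[u],\qquad\|u\|_{4k}\le C\tau^{1-5\gamma}[u].\tag{A.6}$$
Let the true parameter be $\theta\in\mathcal B_n$. The bounds in Steps 1–3 are uniform in $\theta$ and hold for both choices of weights.

*Step 1: a quadratic approximation.* Put $\mathcal E(f)=\sum_iW_i\varepsilon_i^Tf(t_i)$. Summation by parts and Kolmogorov's inequality give, simultaneously for all $f\in H^1$,
$$
|\mathcal E(f)|\le O_P(\tau^{-1})\|f\|_1,\qquad\Big|\sum_iW_i|f(t_i)|^2-n\|f\|_0^2\Big|\le O_P(\tau^{-1})\|f\|_1^2 .
$$
Let $f=\tilde G(\theta+u)-G(\theta)$ and $Q(u)=\Xi(\theta+u)-\sum_iW_i|\varepsilon_i|^2$. Then
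$$Q(u)=n\|f\|_0^2-2\mathcal E(f)+\|\theta+u\|_m^2+O_P(\tau^{-1})\|f\|_1^2.\tag{A.7}$$
We compare this with
$$Q_0(u)=n\|Au\|_0^2-2\mathcal E(Au)+\|\theta+u\|_m^2.$$
Suppose that $\theta+u\in\Theta$ and $[u]=O_P(\tau^{-\gamma})$. Then $\|u\|_1=O_P(\tau^{5/6})$, so (A.5) and A5 give $\|f-Au\|_1=O_P(\tau^{4/3})$. Hence
$$Q(u)-Q_0(u)=O_P(\tau^{1/3-\gamma})=o_P(1).\tag{A.8}$$

The minimizer $u^*$ of $Q_0$ satisfies
$$[u^*,v]=\mathcal E(Av)-\langle\theta,v\rangle_m\quad\text{for all directions }v.\tag{A.9}$$
It follows that $[u^*]=O_P(\tau^{-\gamma})$ and $Q_0(u)-Q_0(u^*)=[u-u^*]^2$.

*Step 2: the sieve.* Let $\theta+u^\circ$ be the $\mathcal H^m$-orthogonal projection of $\theta+u^*$ on the spline parameters, and put $v=u^*-u^\circ$. For our norm, evaluation at a knot is represented by a spline of degree $2m-1$ with that knot. Thus the finite-dimensional components of $v$ vanish, and its functional component vanishes at every knot. Rolle's theorem gives
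$$\|v\|_1\le Cq_n^{1-m}\|v\|_m\le C\tau^{3/2}\|v\|_m .$$
By (A.9),
$$\|v\|_m^2=\langle\theta+u^*,v\rangle_m=\mathcal E(Av)-n\langle Au^*,Av\rangle_0\le O_P(\tau^{-1-\gamma})\|v\|_1 .$$
Together these give $[v]=o_P(1)$.

By interpolation, $\mathcal B_n$ shrinks to $\theta_0$ in $\mathcal H^{4k}$. So (A.6) shows that $\theta+u^\circ\in\Theta_n$ with probability tending to one. By (A.8),
$$Q(u^\circ)=Q_0(u^*)+o_P(1)\le Q_0(0)+o_P(1)\le C+o_P(1).$$

*Step 3: expansion of the estimator.* Put $\hat u=\hat\theta_n-\theta$. From (A.4), (A.6), (A.7) and A5,
$$Q(\hat u)\ge\{c-o_P(1)\}[\hat u]^2-O_P(\tau^{-\gamma})(1+[\hat u]).$$
Since $Q(\hat u)\le Q(u^\circ)+1/n$, we obtain $[\hat u]=O_P(\tau^{-\gamma})$. Now (A.8) applies to $\hat u$, and gives $[\hat u-u^*]=o_P(1)$.

Let $v_n$ attain (3.2), so that $\ell^Tb=\omega_n[v_n,u]$ for all $u$. By (A.9),
$$\frac{\ell^T(\hat\beta_n-\beta)}{\omega_n}=\mathcal E(Av_n)-\langle\theta,v_n\rangle_m+o_P(1).\tag{A.10}$$
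Since $\|v_n\|_1=O(\tau^{1-\gamma})$, we also have
$$\max_i|Av_n(t_i)|\to0,\qquad\sum_i|Av_n(t_i)|^2=n\|Av_n\|_0^2+o(1)\le1+o(1).\tag{A.11}$$

*Step 4: conclusions.* The upper bound in (i) follows from (A.10) and (A.11). Both $\theta_0$ and $\theta_0+v_n$ lie in $\mathcal B_n$, and their values of $\ell^T\beta$ differ by $\omega_n$. By (A.5) and (A.11), their Gaussian laws have bounded Kullback–Leibler divergence. Le Cam's two-point bound completes (i).

For (ii), use $v_n$ as a test direction in (3.2):
$$\omega_{Cn}\ge\omega_n(1+Cn\|Av_n\|_0^2)^{-1/2}.$$
Thus $n\|Av_n\|_0^2\ge3/C$. Put $\sigma_n=\sigma\omega_n\sqrt n\|Av_n\|_0$. The sequence $v_n$ is bounded in $\mathcal H^m$ and tends to zero in $\mathcal H^1$, so it tends weakly to zero in $\mathcal H^m$. Hence $\langle\theta_0,v_n\rangle_m\to0$, and Lindeberg's theorem gives the normal limit.

Subtracting the weighted and unweighted versions of (A.10) leaves $\sum_i(W_i-1)\varepsilon_i^TAv_n(t_i)+o_P(1)$. By (A.11), the largest of the terms $|\varepsilon_i^TAv_n(t_i)|$ is $o_P(1)$, and the sum of their squares is $\sigma^2n\|Av_n\|_0^2+o_P(1)$. The conditional Lindeberg theorem gives the bootstrap limit.

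For (iii), the quantity $n\omega_n^2=\sup_u(\ell^Tb)^2/(\|Au\|_0^2+\|u\|_m^2/n)$ increases to $V_\ell$. Since $\omega_n^2\le V_\ell\|Av_n\|_0^2$, we get $n\|Av_n\|_0^2\to1$. Expansion (A.10) gives the same limit under $\theta_0+u/\sqrt n$, so the estimator is regular. Finally, $\sigma^2V_\ell$ is the supremum of the Cramér–Rao bounds along lines through $\theta_0$. This is the efficiency bound of the convolution theorem [van der Vaart (1998), Chapter 25]. ∎

For the rest of the Appendix, let $J=L$. Write $z=(x,b)$, pad $F_\eta$ and $g_X$ with zeros, and write (2.1) as $z'=Pz+F_\eta w$. Put $\dot y=Au$. Differentiating $\dot y=g_Xz$ and eliminating $w$ gives, away from singular times,
$$z'=Rz+F_\eta\Gamma^{-1}\dot y',\qquad R=P-F_\eta\Gamma^{-1}(g_X'+g_XP).\tag{A.12}$$
Both $b$ and $g_Xz$ are constant along solutions of $z'=Rz$.

**Lemma 3.** *Assume B1, and put $r=t-s_j$ and $\mu=\mu_j$. Near $r=0$ there is a smooth invertible matrix $T(r)$ such that the substitution $z=T(\zeta,\xi)$, with $\xi$ scalar, turns (A.12) into*
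$$\zeta'=f_1\dot y',\qquad r\xi'=\mu\xi+f_2\dot y',\tag{A.13}$$
*with smooth $f_1,f_2$. The last column $e_j$ of $T$ has zero $b$-component, satisfies $g_Xe_j=0$, and lies in $\operatorname{range}F_\eta$ at $r=0$. The matrix $F_\eta$ has rank $L$ on $I$. Moreover, $T$ can be chosen to depend continuously on the coefficients in the $C^l$ topology, for some finite $l$.*

*Proof.* Since the zero is simple, $r\Gamma^{-1}$ is smooth, with value $v_j\bar v_j^T/(\bar v_j^T\Gamma'v_j)$ at $r=0$. So $rR$ is smooth, and its value $R_0$ at zero has range in the span of $F_\eta v_j$.

The identity $(g_X'+g_XP)F_\eta=\Gamma'+g_XB$ shows that $\operatorname{tr}R_0=\mu\ne0$. In a suitable basis, therefore, $R_0=\operatorname{diag}(0,\dots,0,\mu)$, with last basis vector $F_\eta v_j\neq0$. Since $\ker F_\eta\subset\ker\Gamma$, this also proves the rank assertion.

We now use the Frobenius construction to solve $rT'=(rR)T-TR_0$ with $T(0)=\mathrm{Id}$. The equation for the $i$th Taylor coefficient involves an operator with eigenvalues $i$ and $i\pm\mu$, so it is uniquely solvable for $i\geq1$. Borel's lemma gives a smooth approximate solution whose error vanishes to infinite order at zero.

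The propagator of this linear equation from $r'$ to $r$, for $0<r'/r\le1$, is $O((r/r')^C)$. Variation of constants from zero therefore gives a correction that also vanishes to infinite order. This produces $T$. Using a Taylor polynomial of degree greater than $C$ in place of Borel's lemma gives the same $T$ and shows the asserted continuity.

The residue of $F_\eta\Gamma^{-1}$ has range along the last basis vector, which gives (A.13). Finally, $|r|^\mu e_j$ solves $z'=Rz$, so its $b$-component and its image under $g_X$ are constant on each side of zero. These constants vanish, because a nonzero multiple of $|r|^{-\mu}$ is not smooth up to $r=0$. ∎

**Proof of Theorem 4.1.** Fix an integer $Q\ge m+2+\max_j|\mu_j|$. Since no $\mu_j$ is an integer, there is a signed $\psi\in C_c^\infty(1,2)$ with
$$\int\psi=1,\qquad\int\psi(v)\,v^{i\pm\mu_j}\,dv=0\quad(0\le i\le Q,\ 1\le j\le S).\tag{A.14}$$
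Put $\chi(v)=\int_0^v\psi$ and $\rho_n=n^{-1/(2m+4)}$.

*Step 1: reduction to $\mathcal N$.* Let $u$ be a direction, with associated $z$ and $\dot y$. On each component of $I\setminus\{s_j\}$, take a fundamental matrix $\Phi$ of $z'=Rz$ and a test function $\psi_0$ of integral one. Put
$$z^\sharp=\Phi\int\psi_0\Phi^{-1}z.$$
By (A.12) and two integrations by parts, changing $\psi_0$ changes the integral by $O(\|\dot y\|_0)$.

The piecewise solution $z^\sharp$ has the same $b$ as $u$, and $g_Xz^\sharp=\int\psi_0\dot y$. By the first equation of (A.13), its $\zeta$-coordinates on the two sides of $s_j$ differ by $O(\|\dot y\|_0)$. If $X(0)$ is known, then $\dot y(0)=0$, and the same argument gives $z^\sharp(0)-z(0)=O(\|\dot y\|_0)$.

Thus $z^\sharp$ satisfies the linear equations defining $\mathcal N$ up to $O(\|\dot y\|_0)$. In the finite-dimensional space of piecewise solutions, it lies within $O(\|\dot y\|_0)$ of some $z^\flat\in\mathcal N$.

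Near $s_j$, define
$$\bar\alpha_j^\pm(\rho)=\int\psi(v)(\rho v)^{-\mu_j}\xi(\pm\rho v)\,dv .$$
For a fixed small $\rho_0$, the freedom in the choice of $\psi_0$ gives
$$\alpha_j^\pm(z^\flat)=\bar\alpha_j^\pm(\rho_0)+O(\|\dot y\|_0).\tag{A.15}$$

*Step 2: stability.* Put $f=f_2\dot y'$. The second equation of (A.13) gives
$$\xi^{(i)}(0)=\frac{f^{(i)}(0)}{i-\mu_j}\quad(i<l),\qquad\xi^{(l)}(r)=\int_0^1v^{l-\mu_j-1}f^{(l)}(vr)\,dv .$$
Thus $\|\xi\|_{C^l}\le C\|\dot y\|_{l+2}$. By (A.15) and B2, both $z^\flat$ and $z^\sharp$ are $O(\|\dot y\|_{l+2})$.

Use (A.12) away from the singular times and (A.13) near them. This gives $\|z\|_1\le C\|\dot y\|_{l+2}$. Since $w=F_\eta^+(z'-Pz)$,
$$\|u\|_0\le C\|Au\|_{l+2}\le C\|Au\|_0^{1/2}\|u\|_{2l+4}^{1/2}.$$
This is A2.

*Step 3: upper bound.* Let $\|\dot y\|_0\le n^{-1/2}$ and $\|u\|_m\le1$. Then $\xi$ is bounded in $H^{m+1}$. Subtracting its Taylor polynomial of degree $m$ and using (A.14), we get
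$$|\bar\alpha_j^\pm(\rho)|\le C\rho^{m+1/2-\mu_j}.$$
By (A.13),
$$\bar\alpha_j^+(\rho_0)-\bar\alpha_j^+(\rho)=\int_{r>0}\{\chi(r/\rho)-\chi(r/\rho_0)\}\,r^{-\mu_j-1}f_2\dot y'\,dr .$$
After integration by parts, this is at most $C\|\dot y\|_0(\int_\rho^1r^{-2\mu_j-4}dr)^{1/2}$ in absolute value. The left side of $s_j$ is treated in the same way. Taking $\rho=\rho_n$ and using (A.15) gives
$$|\alpha_j^\pm(z^\flat)|\le Ca_n(\mu_j).$$

By (4.3) and B2, the functional $\ell^Tb$ on $\mathcal N$ vanishes whenever all the $\alpha_j^\pm$ with $\mu_j\le\mu_*$ vanish. It is therefore a linear combination of them. Hence $\omega_n\le Ca_n(\mu_*)$.

*Step 4: lower bound.* Any fixed direction with $\ell^Tb\ne0$ gives $\omega_n\ge cn^{-1/2}$. So assume $\mu_*\ge-3/2$, and let $z\in\mathcal N$ attain (4.3).

Multiply each singular term in (4.2) by $\chi(|r|/\rho)$, and call the result $z_\rho$. It is smooth, has the same $b$, and satisfies $g_Xz_\rho=0$. Let $u_\rho$ be the direction with initial value $z(0)$ and $w_\rho=F_\eta^+(z_\rho'-Pz_\rho)$. Differentiating the cutoff terms gives
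$$\|u_\rho\|_m\le C\|z_\rho\|_{m+1}\le C\rho^{\mu_*-m-1/2}.\tag{A.16}$$

Each of the two terms in (4.2) satisfies $z'-Pz\in\operatorname{range}F_\eta$. The residual $z_\rho'-Pz_\rho-F_\eta w_\rho$ is therefore supported on the sets $\rho\le|t-s_j|\le2\rho$, where it equals
$$\pm\,\alpha_j^\pm\,|r|^{\mu_j}\rho^{-1}\psi(|r|/\rho)\,(\mathrm{Id}-F_\eta F_\eta^+)e_j .$$
The last factor vanishes at $r=0$, so the residual is $O(\rho^{\mu_*})$. By (A.14), its integral against a fixed smooth function over any one supporting interval is $O(\rho^{m+2})$.

Variation of constants now shows that $Au_\rho$ is $O(\rho^{\mu_*+1})$ on the supporting intervals and $O(\rho^{m+2})$ elsewhere. Thus $\|Au_\rho\|_0\le C\rho^{\mu_*+3/2}$. With (A.16) and $\rho=\rho_n$, this gives
$$\omega_n\ge c\rho_n^{m+1/2-\mu_*},$$
which settles the case $\mu_*>-3/2$.

If $\mu_*=-3/2$, sum $u_\rho$ over the $i_n\asymp\log n$ scales $\rho=2^i\rho_n\le\rho_n^{1/2}$, $i\ge0$. Their supporting intervals do not overlap. The sum $u$ therefore satisfies
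$$\|Au\|_0^2\le Ci_n,\qquad\|u\|_m^2\le Cn,\qquad|\ell^Tb|\ge c\,i_n.$$
Hence $\omega_n\ge c(\log n/n)^{1/2}$.

The statistical assertions follow from Theorem 3.1. For efficiency, note that $V_\ell=\lim n\omega_n^2$ is finite exactly when $\mu_*<-3/2$. ∎

**Proof of Theorem 4.2.** By Lemma 1, we may prescribe $g_X$ along the trajectory. Assumption B2 is a rank condition on matrices formed from the gauges $T$ and from fundamental matrices between singular times. By Lemma 3, B1, B2 and the inequalities $|\mu_j-\mu|<\epsilon$ are open in some $C^l$ topology. By polynomial approximation, it is enough to construct one smooth $g_X$ with the required properties.

The choice $g_X=F_\eta^T$ has no singular time, and neither do nearby choices. Proposition 1(i) then proves the last assertion.

For the first assertion, put $\nu=-1-\mu$. By nondegeneracy and the hypothesis on $B$, we can choose distinct interior times $t_1^*,\dots,t_d^*$ and smooth rows $\pi_i(t)$ near them such that
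$$\pi_iF_\eta\equiv0,\qquad\pi_iB\neq0,\qquad\{(\pi_iF_\beta)(t_i^*)\}_{i\le d}\ \text{is a basis of }\mathbb R^d .$$
Take a short interval $I_i=[s^-,s^+]$ about $t_i^*$, and put $q(t)=(t-s^-)(s^+-t)$. Near $I_i$, let the first row of $g_X$ be
$$\nu q'\pi_i+q(\pi_i'+\pi_iF_X).\tag{A.17}$$
The first row of $\Gamma$ is then $q\,\pi_iB$. Choose the other rows of $g_X$ so that the other rows of $\Gamma$, together with $\pi_iB$, form an invertible matrix.

Near $I_i$, the only zeros of $\det\Gamma$ are $s^\pm$, and they are simple. By (4.1), both have exponent $-1-\nu=\mu$.

After changing the sign of a row if necessary, $\det\Gamma>0$ just outside each $I_i$. The matrices with positive determinant form a connected open set, and $F_\eta$ has rank $L$. We can therefore extend $g_X$ smoothly to $I$ without creating further singular times. This gives B1.

To check B2, let $z\in\mathcal N$ be smooth and put $f=\pi_ix$. By (2.1) and (A.17), the vanishing of the first output means that
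$$qf'+\nu q'f=q\,\pi_iF_\beta b\qquad\text{on }I_i .$$
For $\operatorname{Re}\lambda>0$ we have $\int_{I_i}q^{\lambda-1}(qf'+\lambda q'f)=0$. Integrals of $q^\lambda$ against smooth functions continue meromorphically in $\lambda$, with poles only at negative integers. Continuing to $\lambda=\nu$ gives
$$\Big(\mathrm{f.p.}\!\int_{I_i}q^\nu\pi_iF_\beta\Big)b=0,$$
where f.p. denotes the continued value.

Rescale $I_i$ to $[0,1]$. As $I_i$ shrinks, the row in parentheses, divided by $|I_i|^{2\nu+1}$, tends to $\mathrm{Beta}(\nu+1,\nu+1)\,(\pi_iF_\beta)(t_i^*)$. The beta factor is finite and nonzero because $2\nu\notin\mathbb Z$. For short enough intervals, these $d$ rows are independent, so $b=0$.

Since $x(0)=0$, the solution $z$ vanishes up to the first singular time. It is smooth, so by (4.2) it also vanishes beyond each singular time. This proves B2. ∎
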